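# The Worst-Case Error of Graph Estimates of Geodesic Distance on Shape Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given random samples from a compact $m$-dimensional manifold, ISOMAP and the geodesic minimal spanning tree (GMST) replace geodesic distances by shortest path lengths in an $\epsilon$-neighborhood graph. How wrong is this replacement for the worst pair of samples? We show that if $\epsilon$ is the smallest radius that connects the graph and $m\ge3$, then the largest ratio of estimated to true distance converges almost surely to 4. The limit does not depend on the dimension, the manifold or the sampling density. It comes from a sharp geometric inequality: an obstacle of smaller volume than the unit ball cannot force a detour longer than 3 on a walker whose steps have length at most 1. For larger radii we find the leading constants of the error. They show that the best attainable rate of uniform relative error is exactly $(\log n/n)^{2/(2m-1)}$ for every $m\ge2$.

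**Index Terms**

Geodesics, ISOMAP, manifold learning, minimal spanning tree, random geometric graph, stretch factor.

## I. Introduction

Collections of images and signals often concentrate on manifolds whose dimension is far below that of the recorded data. The natural distance between two such observations is the length of a geodesic, which cannot be computed because the manifold is unknown. The usual remedy is to join all samples within a radius $\epsilon$ of each other and to measure shortest paths in the resulting graph. This is the first step of ISOMAP [2] and of the GMST estimators of dimension and entropy of Costa and Hero [1].

Theorem 3 of [1] states that, for suitable radii, the relative error of these graph distances tends to zero uniformly over all pairs of samples. Here we ask how large this uniform error actually is. The question is particularly natural for the smallest radius that connects the graph, since that choice involves no tuning.

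The earlier results known to us are upper bounds in terms of the covering radius $h\asymp(\log n/n)^{1/m}$ of the sample. Bernstein, de Silva, Langford and Tenenbaum [3] bound the relative error by $O(h/\epsilon+\epsilon^2)$, which gives the rate $h^{2/3}$; see also [4]. For manifolds isometric to a convex set, the bound of [5] gives the rate $h$. Arias-Castro and Chau [6] reach the minimax rate $h^2$ with a different estimator, which first reconstructs the manifold. The graph bounds need $\epsilon$ to exceed a multiple of $h$, and so do not apply at the connectivity threshold. A separate literature compares the number of edges in a shortest path with Euclidean distance [7], [8].

We identify the error by finding the empty regions that cause it. Their probabilistic treatment follows Penrose's work on connectivity [9], [10], and our use of thin strips along a segment is related to [7]. The main new ingredient is the solution of an extremal problem: among all empty regions that can occur, which one forces the longest detour?

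Section II defines the quantities of interest. Section III treats the extremal problem in Euclidean space, and Section IV applies it to samples on manifolds. The choice of radius is discussed in Section V. The longer proofs are collected in the Appendix.

## II. Neighborhood Graphs and their Stretch

Let $\mathcal M$ be a compact connected smooth submanifold of $\mathbb R^d$, without boundary and of dimension $m\ge2$. It has geodesic distance $d_g$ and volume measure $\mu_g$. Let $Y_1,Y_2,\dots$ be i.i.d. with a continuous density $f$ relative to $\mu_g$, and assume $f_0=\min f>0$. We write $\lambda$ for Lebesgue measure and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$.

The $\epsilon$-graph on $Y_1,\dots,Y_n$ has an edge of length $|Y_i-Y_j|$ whenever $|Y_i-Y_j|\le\epsilon$. Let $\hat d$ be its shortest path distance, which is infinite between different components. The largest and smallest *stretch* are

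$$S_n^+=\max_{i\ne j}\frac{\hat d(Y_i,Y_j)}{d_g(Y_i,Y_j)},\qquad S_n^-=\min_{i\ne j}\frac{\hat d(Y_i,Y_j)}{d_g(Y_i,Y_j)}.$$

The uniform error considered in [1] is $\Delta_n=\max\{S_n^+-1,\,1-S_n^-\}$. Finally, let $\epsilon_n^*$ be the smallest radius for which the graph is connected. It equals the length of the longest edge of the Euclidean minimal spanning tree.

## III. Detours in Euclidean Spaces

Let $V\subset\mathbb R^m$ be a Borel set, which represents a region without samples. Points outside $V$ are called *free*. A *chain* from $x$ to $y$ is a sequence $x=z_0,z_1,\dots,z_j=y$ such that $|z_i-z_{i-1}|\le1$ for all $i$ and $z_1,\dots,z_{j-1}$ are free. A step may jump over part of $V$, and the two endpoints need not be free. Let $D_V(x,y)$ be the infimum of the lengths $\sum_i|z_i-z_{i-1}|$ of such chains, and define

$$\Phi_m(v)=\sup\left\{\frac{D_V(x,y)}{|x-y|}\ :\ x\neq y,\ \lambda(V)<v\right\}.$$

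The function $\Phi_m$ is nondecreasing. A thin ellipsoid with foci $x,y$ at distance 2 shows that $\Phi_m(v)>1$ for all $v>0$. The closed unit ball about $x$ shows that $\Phi_m(v)=\infty$ for $v>\omega_m$. One might expect $\Phi_m(v)$ to blow up as $v$ increases to $\omega_m$, but it does not.

*Theorem 1:* Let $\lambda(V)<\omega_m$. If $m\ge3$, then

$$D_V(x,y)\le|x-y|+3\qquad\text{for all }x,y\in\mathbb R^m. \tag{1}$$

The constant 3 is the best possible, and $\Phi_m(\omega_m)=4$. If $m=2$, then (1) holds with $17/4$ in place of 3, and $4\le\Phi_2(\omega_2)\le21/4$.

The value 4 has a simple origin. Empty the unit ball about $x$, except for a small opening on the side opposite to $y$, and place $y$ just outside the ball. One step leads to the opening, and three sides of a regular hexagon then lead around the ball. Appendix A shows that for $m\ge3$ no other obstacle does better.

## IV. Stretch on Riemann Manifolds

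### A. Radii Comparable to the Connectivity Threshold

At this scale the largest stretch is described by $\Phi_m$.

*Theorem 2:* Let the radii $\epsilon_n$, which may depend on the sample, satisfy

$$\frac{\log n}{nf_0\,\epsilon_n^m}\to v\in(0,\infty)\qquad a.s.$$

Then, with probability 1,

$$\Phi_m(v)\le\liminf_{n\to\infty}S_n^+\le\limsup_{n\to\infty}S_n^+\le\Phi_m(v+).$$

In particular, $S_n^+\to\Phi_m(v)$ a.s. for all but countably many $v$.

The radius $\epsilon_n^*$ corresponds to $v=\omega_m$. There $\Phi_m$ jumps to infinity, and Theorem 2 gives no upper bound. A stability version of Theorem 1 closes this gap.

*Theorem 3:* Let $m\ge3$ and $\epsilon=\epsilon_n^*$. Then

$$\lim_{n\to\infty}\ \max_{i\ne j}\frac{\hat d(Y_i,Y_j)}{d_g(Y_i,Y_j)}=4\qquad a.s.$$

Thus the single edge that connects the graph lowers the largest stretch from infinity to $4+o(1)$. Theorems 2 and 3 are proven in Appendices B and C.

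### B. Larger Radii

Two effects now compete. Paths are too long because they zigzag between samples, and too short because their edges are chords. Let $K>0$ be the maximum of $|\mathrm{II}(\tau,\tau)|$ over unit tangent vectors $\tau$, where $\mathrm{II}$ is the second fundamental form of $\mathcal M$. Define

$$a_n=\left(\frac{2^{(m+1)/2}\log(n^2\epsilon_n^m)}{\omega_mf_0\,n\epsilon_n^m}\right)^{2/(m-1)},\qquad b_n=\frac{K^2\epsilon_n^2}{24}. \tag{2}$$

*Theorem 4:* Let $m\ge2$, and let $\epsilon_n$ be deterministic with $\epsilon_n\to0$ and $n\epsilon_n^m/\log n\to\infty$. Then

$$1-S_n^-=(1+o_P(1))\,b_n,\qquad a_n-b_n-o_P(a_n+b_n)\le S_n^+-1\le(1+o_P(1))\,a_n .$$

Consequently $\Delta_n/\max\{a_n,b_n\}$ lies between $\frac12-o_P(1)$ and $1+o_P(1)$. It tends to 1 in probability if $b_n=o(a_n)$ or $a_n\le b_n$.

The proof is in Appendix D. The term $a_n$ is produced by two samples that just fail to be neighbors and are the foci of a thin empty ellipsoid. Its exponent $2/(m-1)$ improves on the exponent $2/m$ that a bound of the form $(h/\epsilon)^2$ would give.

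## V. Choice of the Radius

Balancing the two terms in (2) determines the accuracy of the $\epsilon$-graph.

*Corollary 5:* Let $m\ge2$. The choice $\epsilon_n=(\log n/n)^{1/(2m-1)}$ gives $\Delta_n=O_P\big((\log n/n)^{2/(2m-1)}\big)$. Conversely, there is $c>0$ such that, for every deterministic sequence $\epsilon_n$,

$$P\left(\Delta_n\ge c\,(\log n/n)^{2/(2m-1)}\right)\to1 .$$

*Proof:* For radii satisfying the assumptions of Theorem 4, both statements follow from $\log(n^2\epsilon_n^m)\asymp\log n$. By passing to subsequences, two other cases remain. If $\epsilon_n$ is bounded away from zero, then so is $1-S_n^-$, because of the chord error on an edge of fixed small length. If $n\epsilon_n^m/\log n$ is bounded, then $S_n^+-1$ is bounded away from zero by Theorem 2, since $S_n^+$ is nonincreasing in $\epsilon$. ■

On a surface this rate is $(\log n/n)^{2/3}$. The rates obtained from [3] and [5] are $(\log n/n)^{1/3}$ and $(\log n/n)^{1/2}$.

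We remark that the GMST is insensitive to these errors. For $\epsilon\ge\epsilon_n^*$ we have $\hat d\ge|\cdot|$, with equality on the edges of the Euclidean minimal spanning tree, so the two trees have the same length. The estimators of [1] are therefore the same at $\epsilon_n^*$ as at any larger radius, although for $m\ge3$ some of the underlying distances are off by a factor of 4.

## VI. Conclusions

We have determined the worst-case error of graph estimates of geodesic distance, from the connectivity threshold up to the radii at which curvature dominates. At the threshold the largest stretch tends to 4 in every dimension $m\ge3$. For surfaces we have not found the exact threshold value, and have only shown that $\Phi_2(\omega_2)$ lies between 4 and $21/4$. We conjecture that it equals 4. Manifolds with boundary and $k$-nearest neighbor graphs lead to different extremal problems, which are not treated here.

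## APPENDIX

### A. Proof of Theorem 1

The idea is to compare $V$ with a unit ball on each line parallel to $y-x$. If $V$ has less length than the ball on some line, then that line contains free neighbors of both $x$ and $y$. These neighbors force extra length of $V$ on lines farther from the axis.

Enlarging $V$ can only increase $D_V$, so we may assume that $V$ is open and of finite volume. Use coordinates $(s,\mathbf u)\in\mathbb R\times\mathbb R^{m-1}$ with $x=(0,\mathbf 0)$ and $y=(L,\mathbf 0)$. We may assume $L>1$. Let $\ell_{\mathbf u}=\mathbb R\times\{\mathbf u\}$, and let $\gamma(\mathbf u)$ be the length of $V\cap\ell_{\mathbf u}$. If $\gamma(\mathbf u)<1$, any two free points of $\ell_{\mathbf u}$ are joined by a chain along that line whose length is their distance.

Put $k(t)=\sqrt{(1-t^2)_+}$. A unit ball cuts a line at distance $t$ from its center in a chord of length $2k(t)$.

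*1) Passing Through a Parallel Line:* Let $p,q$ lie on a line parallel to the axis, with $q$ at distance $D$ to the right of $p$. Let $\ell_{\mathbf u}$ be at distance $w<1$ from that line, put $\kappa=k(w)$, and suppose that $\gamma=\gamma(\mathbf u)<2\kappa$. The closed unit balls about $p$ and $q$ cut chords $I$ and $J$ on $\ell_{\mathbf u}$, and both chords contain free points.

Suppose that $I\cap J$ contains no free point. Its length is $O=(2\kappa-D)_+$. Let $p'$ be the rightmost free point of $I$, at distance $t$ from the right end of $I$. Let $q'$ be the leftmost free point of $J$, at distance $t'$ from the left end of $J$. The two end segments lie in $V$ and overlap in $I\cap J$. Hence

$$\begin{gathered}O\le t,t'\le\gamma,\qquad t+t'\le\gamma+O,\qquad|p'-q'|=D-2\kappa+t+t',\\ |p-p'|^2=1-2\kappa t+t^2,\qquad|q-q'|^2=1-2\kappa t'+t'^2 .\end{gathered}\tag{3}$$

*Lemma 1:* If $\gamma<\min\{1,2\kappa\}$, then $D_V(p,q)\le2+(D-2\kappa+\gamma)_+$.

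*Proof:* The claim is trivial if $D\le1$ or if $I\cap J$ contains a free point. Otherwise (3) applies. If $O=0$, we use $|p-p'|\le1$. If $O>0$, then $2\kappa>1+O$, so

$$|p-p'|^2\le1-O+(t-1)(t-O)\le1-O.$$

In both cases $|p-p'|\le1-O/2$, and likewise $|q-q'|\le1-O/2$. Step from $p$ to $p'$, follow the line to $q'$, and step to $q$. The length is at most $(2-O)+(D-2\kappa+\gamma+O)$. ■

*2) Deficit and Surplus:* From now on suppose that $D_V(x,y)>L+E$ for some $E\ge3$. Define the *deficit* and the *surplus* of a line by

$$\delta(\mathbf u)=\big(2k(|\mathbf u|)-\gamma(\mathbf u)\big)_+,\qquad r(\mathbf u)=\big(\gamma(\mathbf u)-2k(|\mathbf u|)\big)_+ .$$

By Fubini's theorem,

$$\lambda(V)-\omega_m=\int r-\int\delta . \tag{4}$$

Lemma 1, applied to $x$ and $y$, gives $\gamma\ge\min\{1,2k\}$ on every line. So a deficit occurs only for $|\mathbf u|<\sqrt3/2$, and there $\gamma\ge1$ and $\delta\le2k-1$. We also record the following fact.

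(∗) *If $\sqrt3/2<|\mathbf u|<1$ and $\gamma(\mathbf u)<1$, then one of the two chords cut on $\ell_{\mathbf u}$ by the unit balls about $x$ and $y$ lies in $V$.*

Indeed, otherwise $D_V(x,y)\le2+L+2k\le L+3$. The two chords are disjoint, and the rest of $V\cap\ell_{\mathbf u}$ has length $r(\mathbf u)$.

Fix a half-plane bounded by the axis, and label its lines by their heights $u=|\mathbf u|>0$. Consider a line with $\delta=\delta(u)>0$, and write

$$k=k(u),\qquad c=\sqrt{2-2k},\qquad\rho(\delta)=\sqrt{(k-\delta)^2+u^2}.$$

On $[0,k]$ the function $\rho$ is convex and decreasing, with $\rho(0)=1$.

The points $x$ and $y$ have no common free neighbor, so (3) applies to them. It provides free points $p,q$ on this line, within distance 1 of $x,y$ respectively, such that

$$e:=|x-p|+|p-q|+|q-y|-L=\psi(t)+\psi(t')-2k,\qquad\psi(t)=t+\sqrt{1-2kt+t^2}.$$

Here $t,t'\le\gamma$ and $t+t'\le\gamma+2k-1$. As $\psi$ is convex and nondecreasing, $e$ is at most its value at $(t,t')=(\gamma,2k-1)$. With $\gamma=2k-\delta$ and $2k-1=1-c^2$, this reads

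$$e\le\rho(\delta)+1+c-c^2-\delta .$$

Now take a line at height $u'\in(u,u+1)$, and put $\kappa=k(u'-u)$. If $\gamma(u')<\min\{1,2\kappa\}$, then Lemma 1, applied to $p$ and $q$, gives

$$L+E<D_V(x,y)\le\max\{4,\ L+e+2-2\kappa+\gamma(u')\}.$$

Since $L+E>4$, we conclude that in all cases

$$\gamma(u')\ge\min\{1,\ 2\kappa,\ 2\kappa+(E-3)+\delta-\rho(\delta)-c+c^2\}. \tag{5}$$

*3) The Upper Bound for $m\ge3$:* Take $E=3$. The next lemma implies $\lambda(V)\ge\omega_m$, and so proves (1).

*Lemma 2:* If $m\ge3$ and $D_V(x,y)>L+3$, then $\int r\le501\,(\lambda(V)-\omega_m)$.

*Proof:* We pay for the deficit at height $u=\sin\theta$ with the surplus at the heights

$$F(u)=\sqrt{1+u\max\{u,0.22\}}\qquad\text{and, if }u<0.22,\qquad G(u)=\sin(\theta+\pi/3).$$

Both maps are strictly increasing and exceed $u$. Their ranges are disjoint because $G<1<F$. Also $r(F)=\gamma(F)$. We claim that, for almost every $u$,

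$$r(F)\,FF'+\mathbf 1_{\{u<0.22\}}\,r(G)\,GG'\ \ge\ 1.002\,\delta(u)\,u . \tag{6}$$

Multiply (6) by $u^{m-3}$, which is at most $F^{m-3}$ and $G^{m-3}$. Integrating over $u$ and over all half-planes gives $\int r\ge1.002\int\delta$, and the lemma follows from (4). It remains to prove (6) when $\delta>0$.

*Step 1: the height $F(u)$ for $u>0.22$.* Here $FF'=u$, and $\kappa=k(\sqrt{1+u^2}-u)$ increases with $u$. The quantity $1+c-c^2$ increases with $u$ while $c\le1/2$, and it never exceeds $5/4$. Evaluation at the endpoints gives the following bounds.

| range of $u$ | $2\kappa$ is at least | $1+c-c^2$ is at most |
|---|---|---|
| $[0.22,\,0.24]$ | 1.189 | 1.184 |
| $[0.24,\,0.3]$ | 1.230 | 1.212 |
| $[0.3,\,\sqrt3/2]$ | 1.336 | 1.250 |

Moreover $\delta\le1-c^2<0.96$. So (5) yields $r(F)\ge\delta+0.005$, which implies (6).

*Step 2: the height $F(u)$ for $u<0.22$.* We show that

$$r(F)\,FF'\ge u\,(\delta-\tfrac12)_+ . \tag{7}$$

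Here $FF'=0.11$ and $F-u\le1-0.89u$. Hence $\kappa^2\ge1.6u$, and $2\kappa\ge5u$. We may suppose that $\tau=\delta-\frac12$ lies in $[0,\frac12]$. Then

$$\rho(\delta)\le\rho(\tfrac12)=\sqrt{\tfrac14+\tfrac{c^2}2}\le\tfrac12+\tfrac{c^2}2,\qquad c-\tfrac{c^2}2\le c\sqrt{1-\tfrac{c^2}4}=u .$$

So (5) gives $r(F)\ge\min\{1,\,5u,\,4u+\tau\}$. Each of these three terms is at least $u\tau/0.11$, which proves (7).

*Step 3: the height $G(u)$ for $u<0.22$.* On this line, the unit balls about $x$ and $y$ cut chords of half-length $\bar k=\cos(\theta+\pi/3)\in(0.297,\frac12)$. The unit balls about $p$ and $q$ cut chords of half-length $\kappa=\sin(\theta+\pi/6)\ge\frac12$. Note that $\kappa+\bar k=k$. We show that $r=r(G)$ satisfies

$$r\ge\min\{1-2\bar k,\ 1-\rho(\delta)\}. \tag{8}$$

Suppose not. Then $\gamma(G)<1$. By (∗) and the symmetry between $x$ and $y$, we may assume that the chord $[-\bar k,\bar k]$ lies in $V$.

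Let $a$ be the abscissa of $p$. By (3), $\delta-k\le a\le k$. Let $z$ be the largest free abscissa in the chord $[a-\kappa,a+\kappa]$, which exists because $2\kappa\ge1$. Let $z'$ be the smallest free abscissa in $[L-\bar k,L+\bar k]$, which exists because $r<2\bar k$.

If $z'\le z$, then $z'$ lies in both chords, since $z'>\bar k\ge a-\kappa$. This gives $D_V(x,y)\le3$, which is impossible. So $z<z'$, and

$$D_V(x,y)\le|x-p|+2+z'-z .$$

- If $a\le0$, then $|x-p|\le\rho(\delta)$. Since $a+\kappa\ge-\bar k$, the possibly empty intervals $(z,-\bar k)$ and $(L-\bar k,z')$ lie in $V$, so $z'-z\le L+r$. Thus $D_V(x,y)\le L+2+\rho(\delta)+r<L+3$.
- If $a>0$, then $|x-p|\le a+u$. Also $z\ge a+\kappa-\gamma(G)>a-\frac12$ and $z'\le L-\bar k+r<L+1-3\bar k$. Thus $D_V(x,y)<L+2.5+0.22+0.11<L+3$.

Both cases are contradictions, so (8) holds.

We now estimate the terms of (8). First, $1-2\bar k=1-k+\sqrt3u\ge\sqrt3u$. Second, $1-\rho$ is concave and increasing with $1-\rho(\frac12)\ge0.47$, so $1-\rho(\delta)\ge0.94\min\{\delta,\frac12\}$. Finally,

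$$GG'=\frac{\sqrt3}4\Big(2k-\frac1k\Big)-\frac u2$$

decreases with $u$ and exceeds $0.29$ at $u=0.22$. Therefore $r(G)\,GG'\ge1.004\,u\min\{\delta,\frac12\}$. Adding (7) and using $\delta\le1$ gives (6). ■

*4) The Upper Bound for $m=2$:* Take $E=17/4$. As $\rho+c-c^2\le5/4$, inequality (5) becomes $\gamma(u')\ge\min\{1,2k(u'-u)\}$. In either half-plane, let $u_1\le\sqrt3/2$ be the supremum of the heights with a deficit, if there are any. The total deficit there is at most $u_1$. The total surplus is at least

$$\int_{\sqrt3/2}^\infty\big[\min\{1,2k(u'-u_1)\}-2k(u')\big]\,\mathrm du'=u_1 .$$

By (4), $\lambda(V)\ge\omega_2$.

*5) The Lower Bound:* Let $x=0$ and $y=(1+\tau)e_1$, and let $V$ be the closed unit ball with the ball $B(-e_1,\tau)$ removed. Every chain first steps into $B(-e_1,\tau)$, and it has length at least $1-\tau$ up to its last visit there.

Project the rest of the chain radially onto the unit sphere. This multiplies distances by at most $1/(1-\tau)$. Each projected step subtends an angle of at most $\pi/3+O(\tau)$, so its length is at least $3/\pi-O(\tau)$ times that angle. The angles sum to at least $\pi-O(\tau)$. Hence $D_V(x,y)\ge4-O(\tau)$.

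Conversely, $D_V(x,y)=L$ for $L\le1$, and $(L+E)/L\le1+E$ for $L>1$. The statements on $\Phi_m$ follow. ■

### B. Proof of Theorem 2

Let $h_n=(\log n/(nf_0))^{1/m}$. The *rescaled chart* at $z\in\mathcal M$ consists of normal coordinates at $z$, divided by $h_n$. On a ball of fixed radius, chart distances agree with $d_g/h_n$ and with $|\cdot|/h_n$ up to factors $1+o(1)$, uniformly in $z$. The same holds for volumes. The following lemma uses the method of [9], [10].

*Lemma 3:* Fix $R,\xi,\eta>0$, and a bounded Borel set $W\subset\mathbb R^m$ with $\lambda(W)<1$ that contains two given disjoint balls. With probability 1, for all large $n$:

(a) in every rescaled chart, the points of $B(0,R)$ farther than $\xi$ from all samples form a set of volume less than $1+\eta$;

(b) in some rescaled chart, $W$ contains exactly two samples, one in each of the two balls.

*Proof:* (a) Take an $h_n$-net of $\mathcal M$ with $O(n)$ points. In the chart at each of them, cover $B(0,R+3)$ by grid cubes of diameter $\xi/2$. A given union of cubes of volume at least $1+\eta/2$ is empty with probability at most $n^{-1-\eta/3}$. Each chart has a bounded number of such unions, so the probability that any is empty is $O(n^{-\eta/3})$.

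This is summable along $n_j=j^A$ for a large integer $A$. Statement (a) follows for all large $n$, because $h_{n_{j+1}}/h_{n_j}\to1$ and additional samples only shrink empty regions.

(b) Choose an open set on which $f\lambda(W)\le(1-2c)f_0$ for some $c>0$. It contains at least $n/\log^2n$ disjoint chart images of $W$. For a Poisson sample of mean size $n$, the required events are independent, and each has probability at least $n^{-1+c}$. All of them fail with probability at most $\exp(-n^{c/2})$. Conditioning on the sample size being $n$ costs a factor $O(\sqrt n)$, and the Borel–Cantelli lemma applies. ■

*1) Upper Bound:* We may assume that $\Phi_m(v')<\infty$ for some $v'>v$. Fix $R$ and $R'>\Phi_m(v')R+2$. Put $H=v^{-1/m}-3\xi$, with $\xi$ and $\eta$ so small that $(1+\eta)H^{-m}<v'$.

Let $x,y$ be samples with $d_g(x,y)\le Rh_n$, and work in the rescaled chart at $x$. Let $V$ be the set in Lemma 3(a) for the radius $R'$. When $H$ is taken as the unit of length, $V$ has volume less than $v'$. So there is a chain with steps at most $H$ and length at most $\Phi_m(v')|x-y|+\xi$, and it stays in $B(0,R')$.

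After redundant points are deleted, any two consecutive steps have total length above $H$, so there are at most $2R'/H+1$ steps. Move each intermediate point to a sample within distance $\xi$. The result is a path in the $\epsilon_n$-graph, and its length has grown by $O(\xi)$. Neighboring samples have stretch at most 1, and all other pairs have $|x-y|\ge H$. So the stretch of $x,y$ is at most $\Phi_m(v')+O(\xi)+o(1)$.

Now let $d_g(x,y)>Rh_n$. By Lemma 3(a), every point of $\mathcal M$ is within $C_0h_n$ of a sample, where $C_0$ depends only on $m$. Cut a minimizing geodesic into arcs of length between $Rh_n/4$ and $Rh_n/2$, and move the division points to nearby samples. The total length grows by a factor of at most $1+8C_0/R$. For large $R$, the previous bound applies to consecutive points. Letting $\xi\to0$, then $R\to\infty$, and then $v'\downarrow v$ proves the upper bound.

*2) Lower Bound:* Let $1\le t<\Phi_m(v)$. Choose $V,x,y$ with $\lambda(V)<v$ and $D_V(x,y)\ge t|x-y|$. We may take $V$ bounded, since shorter chains stay in $B(x,t|x-y|)$. Choose $H>v^{-1/m}$ with $H^m\lambda(V)<1$. Let $W$ be the union of $HV$ and the balls of radius $\xi$ about $Hx$ and $Hy$, where $\xi$ is so small that $\lambda(W)<1$ and $v^{-1/m}+2\xi<H$.

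Consider the two samples provided by Lemma 3(b), and a simple path of bounded rescaled length between them. Its intermediate vertices avoid $HV$. Moving its ends to $Hx$ and $Hy$ leaves all steps at most $H$. So its rescaled length is at least $tH|x-y|-2\xi-o(1)$. Letting $\xi\to0$ and $t\uparrow\Phi_m(v)$ completes the proof. ■

### C. Proof of Theorem 3

We first show that an obstacle of nearly critical volume can be passed as soon as each endpoint has some way out.

*Lemma 4:* Let $m\ge3$ and $0<\beta<0.01$. There is $\eta>0$ with the following property. Suppose that $\lambda(V)<\omega_m+\eta$, that $L=|x-y|>1$, and that $p,q$ are any points with $|p-x|,|q-y|\in[\beta,1+2\beta]$. Then

$$\min\{D_V(x,y),\ 1+D_V(p,y),\ 1+D_V(x,q)\}\le L+3+5\beta .$$

*Proof:* We may assume that $V$ is open and that $D_V(x,y)>L+3$. By Lemma 2, $\int r\le501\eta$. Let $A=\{\mathbf u:\sqrt3/2<|\mathbf u|<0.95\}$, which is connected because $m\ge3$. Call $\mathbf u\in A$ *good* if

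$$r(\mathbf u)<\min\{\beta/10,\ 1-2k(|\mathbf u|)\}.$$

By Markov's inequality, the good points are as dense in $A$ as we please when $\eta$ is small. By (∗), a good line has one of two types: either the chord about $x$ or the chord about $y$ lies in $V$. The rest of $V$ on the line has length less than $\beta/10$.

Suppose that both types occur. Then there are two good lines of different types within distance $0.1$ of each other. The one whose chord about $y$ is blocked has free points within $\beta/10$ of the abscissae $0$ and $0.4$. The other has free points within $\beta/10$ of the abscissae $0.6$ and $L$. Passing through these four points gives a chain from $x$ to $y$ of length less than $L+2.2$, a contradiction. By symmetry, we may therefore assume that the chord about $x$ is blocked on every good line.

Write $p=(a,t\mathbf n)$ with $t\ge0$ and $|\mathbf n|=1$. On the line $\mathbf u=(\sqrt3/2)\mathbf n$, the unit ball about $p$ cuts the chord $[a-\kappa,a+\kappa]$, where $\kappa^2=\frac14+\sqrt3t-t^2\ge\frac14$. Either $|a|\ge\beta/2$ or $t\ge\beta/2$. Hence

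$$|a|+\kappa\ge\tfrac12+\tfrac\beta4,\qquad|a|-\kappa\le\tfrac12+2\beta .$$

So the chord contains an interval of length $\beta/4$ on which $\frac12\le|s|\le\frac12+3\beta$.

On a sufficiently close good line the same holds with $\beta/8$ in place of $\beta/4$, and there $k\ge\frac12-\beta$. This interval misses the blocked chord, so it contains a free point. The chord about $y$ has a free point within $\beta/10$ of its left end $L-k$. These two free points are at most $L+5\beta$ apart, and so $D_V(p,y)\le L+2+5\beta$. ■

*Proof of Theorem 3:* Consider the radius $v^{-1/m}h_n$. For $v<\omega_m$, the graph is eventually connected by Theorems 1 and 2. For $v>\omega_m$, the construction of Appendix B, with $V$ the closed unit ball about $x$, eventually produces an isolated sample. Hence $\epsilon_n^*/h_n\to\omega_m^{-1/m}$ a.s., in agreement with [9], [10]. Theorems 1 and 2 now give $\liminf S_n^+\ge4$.

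For the upper bound, fix $\beta$ and repeat the argument of Appendix B with $v=\omega_m$ and $R'=R+5\omega_m^{-1/m}+2$. Choose the small constants so that, in units of $H$, the empty set has volume less than $\omega_m+\eta$, with $\eta$ as in Lemma 4.

Let $x,y$ be non-neighboring samples with $d_g(x,y)\le Rh_n$. Since the graph is connected, some edge leads from a sample within distance $1.5\beta\epsilon_n^*$ of $x$ to a sample $p$ beyond that distance. For small $\xi$ and large $n$, in units of $H$, we have $|p-x|\in[\beta,1+2\beta]$ and $\hat d(x,p)\le1+2\beta$. Choose $q$ for $y$ in the same way.

Lemma 4 supplies a chain, which we convert to a graph path as before. In the same units,

$$\hat d(x,y)\le L+3+7\beta+O(\xi)+o(1),$$

where $L=|x-y|>1$. So the stretch is at most $4+7\beta+O(\xi)+o(1)$. Distant pairs are handled as in Appendix B. Let $\xi\to0$, then $R\to\infty$ and $\beta\to0$. ■

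### D. Proof of Theorem 4

Write $\epsilon=\epsilon_n$. We use Fermi coordinates $(s,\mathbf u)$ along a geodesic, in which the metric is $1+O(|\mathbf u|^2)$ times the Euclidean one. Put

$$v_0=\int_{\mathbb R^{m-1}}\sqrt{(1-2|\mathbf u|^2)_+}\,\mathrm d\mathbf u=2^{-(m+1)/2}\omega_m .$$

Then $a_n\to0$, and (2) says that

$$nf_0\,v_0\,\epsilon^ma_n^{(m-1)/2}=\log(n^2\epsilon^m)\asymp\log n. \tag{9}$$

*1) The Smallest Stretch:* A geodesic of small length $t$ and initial direction $\tau$ has chord length $t\,(1-|\mathrm{II}(\tau,\tau)|^2t^2/24+O(t^3))$. So every edge is at least $1-(1+o(1))b_n$ times as long as the corresponding geodesic, and $1-S_n^-\le(1+o(1))b_n$.

Conversely, take a geodesic of length $(1-3\xi)\epsilon$ whose initial direction attains $K$. With probability tending to one, the balls of radius $\xi\epsilon$ about its ends both contain samples, and these samples are neighbors. Letting $\xi\to0$ gives the matching bound.

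*2) Upper Bound on the Largest Stretch:* Fix $\eta>0$ and $R$, and put $\alpha=(1+\eta)a_n$. Let $\xi$ be small. Consider samples $x,y$ with $\epsilon<d_g(x,y)\le R\epsilon$. In Fermi coordinates along their geodesic, measure $s$ in units of $(1-\xi)\epsilon$ and $\mathbf u$ in units of $(1-\xi)\epsilon\sqrt\alpha$. Then $x=(0,\mathbf 0)$ and $y=(L,\mathbf 0)$ with $1<L\le2R$.

Divide $[0,L]\times[-1,1]^{m-1}$ into a grid of cells with sides between $\xi/2$ and $\xi$. By (9), there are $\zeta,c>0$, depending only on $\eta$ and $m$, such that for small $\xi$ a given union of cells of volume at least $v_0-2^{m-1}\zeta$ contains none of the other samples with probability at most $(n^2\epsilon^m)^{-1-c}$. The number of unions is bounded, and the expected number of pairs is $O(n^2\epsilon^m)$. So, with probability tending to one, no pair has such an empty union.

By the definition of $v_0$, there is then a point $\mathbf u$ such that the empty cells in the column through $\mathbf u$ have total length less than $\sqrt{1-2|\mathbf u|^2}-\zeta$. Take $\xi\le\zeta/4$, and define $\sigma$ by

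$$1-2\sigma=\sqrt{1-2|\mathbf u|^2}-\zeta/2 .$$

Every subinterval of $[0,L]$ of length $1-2\sigma$ contains the abscissa of a sample in this column. Moreover $\sigma\ge\zeta/4$ and $\sigma(1-\sigma)\ge|\mathbf u|^2/2$.

We build a path through the column. Let $A$ and $B$ be the increments of $s$ in its first and last steps.

- Suppose some abscissa lies in $[L-1,1]$. Use only the sample whose abscissa is nearest to $L/2$. Then $A,B\le1$, $A+B=L$ and $AB\ge\sigma(1-\sigma)$.
- Otherwise, enter the column at the largest abscissa not above 1, and leave it at the smallest abscissa not below $L-1$. Then $2\sigma\le A,B\le1$. Join these two samples by a minimal sequence in the column with increments at most 1. Delete the right endpoint of any of its increments that is smaller than $\xi/2$. By minimality, no two such increments are adjacent.

In both cases there are $O(R)$ steps. All increments are at most $1+\xi/2$, the interior ones are at least $\xi/2$, and

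$$\frac1A+\frac1B\le\frac L{\sigma(1-\sigma)} .$$

For large $n$ every step is an edge. In units of $(1-\xi)\epsilon$, a step with increments $(t,\mathbf w)$ has length at most $(1+o(\alpha))(t+\alpha|\mathbf w|^2/(2t))$. We have $\mathbf w=O(\xi)$ for interior steps and $|\mathbf w|=|\mathbf u|+O(\xi)$ for the two end steps. So the stretch of $x,y$ is at most $1+\alpha(1+O(\xi)+o(1))$.

For pairs with $d_g(x,y)>R\epsilon$, cut a minimizing geodesic into arcs of length between $R\epsilon/4$ and $R\epsilon/2$. At each interior division point place a coaxial cylinder of length $\epsilon$ and radius $C_1\epsilon\sqrt{a_n}$. By (9), for a large constant $C_1$ each cylinder is empty with probability at most $n^{-5}$. So, with probability tending to one, all cylinders of all pairs contain samples.

Passing through these samples multiplies the geodesic length by at most $1+O(a_n/R^2)+o(a_n)$, and the previous bound applies to consecutive ones. Letting $\xi\to0$, then $R\to\infty$ and $\eta\to0$, gives $S_n^+-1\le(1+o_P(1))a_n$.

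*3) Lower Bound on the Largest Stretch:* Fix $\eta\in(0,1)$, and put $\alpha=(1-\eta)a_n$ and $w=\epsilon\sqrt\alpha$. Let $U$ be a small neighborhood of a minimum point of $f$. Call $(x,y)$ *admissible* if $x\in U$ and $L=d_g(x,y)\in[(1+\xi)\epsilon,(1+2\xi)\epsilon]$. For large $n$, such points are not neighbors.

Let $E(x,y)$ be the ellipsoid, in unscaled Fermi coordinates, with foci $x,y$ and major axis $(1+\alpha)L$. Its volume is $(1+o(1))v_0L^m\alpha^{(m-1)/2}$.

We first check that an admissible pair of samples has large stretch if its ellipsoid contains no other sample. Consider a curve from $x$ to $y$ of Riemannian length at most $(1+\alpha)L$, and let $t$ be its largest distance from the axis. Its length is at least $(1-O(t^2))\sqrt{L^2+4t^2}$, which forces $t=O(w)$. So its Riemannian and coordinate lengths agree up to a factor $1+o(\alpha)$.

It follows that every curve through a point outside $E(x,y)$ has length at least $(1+\alpha-o(\alpha))L$. Apply this to a graph path with its edges replaced by geodesics. By part 1), the stretch of the pair is at least $1+\alpha-b_n-o(a_n+b_n)$.

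It remains to find such a pair. Take a Poisson sample of mean size $n$, and let $Z$ count these pairs. By (9), the probability that an admissible ellipsoid is empty is $(n^2\epsilon^m)^{-\vartheta}$, where $\vartheta$ is uniformly close to $(1-\eta)^{(m-1)/2}<1$ when $U$ and $\xi$ are small. So we may assume that the largest and smallest of these probabilities satisfy $\pi_{\max}\le\sqrt n\,\pi_{\min}$. By the Mecke formula [11, Ch. 4],

$$E[Z]\ge c\,n^2\epsilon^m\pi_{\min}\ge n^{c'}$$

for some $c,c'>0$.

Say that two admissible pairs *interfere* if their ellipsoids share a volume greater than $1/(n\log n)$. Since $n\epsilon w^{m-1}\asymp\log n$, the intersection then extends a distance of order at least $\epsilon/\log^2n$ along the first axis. We claim that the second pair lies within $O(w\log^2n)$ of the extended first axis.

This is trivial if $w\log^2n$ is at least a constant multiple of $\epsilon$. Otherwise, the second geodesic passes within $O(w)$ of the first at two times separated by order at least $\epsilon/\log^2n$. Its transverse Fermi coordinate satisfies $|\mathbf u''|\le C(|\mathbf u|+|\mathbf u'|)$, so $|\mathbf u|=O(w\log^2n)$ along its whole length. This proves the claim.

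Thus both points of an interfering pair lie in a set of volume at most $(\log n)^C/n$ determined by the first pair. The Mecke formula now bounds the contributions to $E[Z^2]$ as follows.

- Interfering pairs contribute at most $(\log n)^{C'}E[Z]$.
- Non-interfering pairs with four distinct points contribute at most $(1+o(1))E[Z]^2$, because their emptiness probabilities multiply up to a factor $e^{O(1/\log n)}$.
- Non-interfering pairs with a common point contribute $O(n\epsilon^m\pi_{\max})E[Z]=o(E[Z]^2)$.

Hence $P(Z\ge1)\to1$ by Chebyshev's inequality.

Finally, with probability tending to one, a sample of size $n$ is obtained from the Poisson sample by randomly adding or deleting at most $n^{2/3}$ points. This destroys a chosen pair with probability $O(n^{-1/3}\log n)$. Letting $\eta\to0$ complet the proof. ■
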